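# On the Value of Multistage Risk-Averse Facility Location: One Short Proof with or without Prioritization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of committing in advance to facility locations, or to a priority list of candidate sites, when performance is measured by an expected conditional risk measure. Yu and Shen (2021) obtained a tight lower bound on this cost in each setting by solving four auxiliary mixed-integer programs in closed form. We prove both bounds, at full strength, from one monotonicity lemma and without solving any auxiliary program. Each application deletes something from a two-stage solution: the facilities that have not yet shipped, or the comparisons involving a site that is already open. The second deletion replaces a five-case construction of priority lists. The argument also gives the later capacity planning bound of Yu and Shen (2024). Instances with one and two facilities establish tightness.

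## 1. Introduction

A firm that rents warehouses or charging depots over several years can fix its opening schedule at the outset, or it can let the schedule respond to observed demand. The first choice leads to a two-stage stochastic program, and the second to a much larger multistage program. The difference between their optimal costs is the *value of multistage stochastic programming* (VMS). A lower bound on VMS computed from a two-stage solution can show that the larger model is worth solving.

**Priority Lists.** When funding is also uncertain, a planner may rank the candidate sites and require all openings to respect the ranking (Koç and Morton 2015). VMS then measures the benefit of being allowed to revise the ranking.

**The Known Bounds.** Building on the risk-neutral analysis of Huang and Ahmed (2009), Yu and Shen (2021, Theorems 2 and 6) bound VMS from below in both settings under a risk-averse objective. They fix some variables of a two-stage optimum and form a two-stage and a multistage substructure problem in the others. For each of the four resulting problems, they propose a solution and prove it feasible and optimal. The bounds are differences of optimal values.

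We show that these optimization problems are not needed. All four models have the same objective when written in terms of node costs, and that objective is linear with nonnegative coefficients. It therefore suffices to underestimate the two-stage node costs and to exhibit one multistage plan. The underestimate need not be attainable, and the plan need not be optimal for anything. We obtain the plan by deletion from the two-stage solution, so it inherits feasibility almost immediately. Table 1 compares the two proofs.

**Table 1.** Ingredients of the proofs

| | Yu and Shen (2021) | This paper |
|---|---|---|
| Auxiliary programs solved | Four (their Propositions 1 and 6) | None |
| Risk variables | Treated in each program | Treated once (Lemma 1) |
| Opening schedules | Two, each proved feasible and optimal | One, proved feasible |
| Priority lists | Two constructions, five cases | One restriction of the given list |
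| Tightness examples | Two and three facilities | One and two facilities |

Section 2 states the lemma and the bound without prioritization, Section 3 treats priority lists, and Section 4 concludes. Appendix A discusses earlier work and what we take from it. Appendix B contains the proofs, which use no outside results, and Appendix C contains the examples.

**Notation.** Vectors and matrices are bold. Inequalities, maxima and ceilings of vectors are componentwise.

## 2. Value of Adapting Facility Locations

In this section only demand is random. We give the models in Section 2.1, the lemma in Section 2.2, and the bound in Section 2.3.

### 2.1. Problem Formulations

Let $\mathcal T$ be a finite scenario tree with root $r$ and stages $1,\dots,T$. Write $\mathcal T_t$ for the nodes of stage $t$ and $\mathcal L=\mathcal T_T$ for the leaves. Node $n$ has stage $t_n$, parent $a(n)$, children $\mathcal C(n)$ and probability $p_n$. Here $p_r=1$, and $p_n=\sum_{m\in\mathcal C(n)}p_m$ for $n\notin\mathcal L$. The path from $r$ to $n$, including both ends, is $\mathcal P(n)$.

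There are $M$ candidate sites and $N$ customers. Stage $t$ has rents $\boldsymbol f_t\ge\boldsymbol 0$, unit shipping costs $\boldsymbol c_t$ and capacities $h_{ti}>0$. The demand at node $n$ is $\boldsymbol d_n$. For a flow $\boldsymbol y=(y_{ij})$, set $(\boldsymbol A\boldsymbol y)_j=\sum_i y_{ij}$ and $(\boldsymbol B_t\boldsymbol y)_i=\sum_j y_{ij}/h_{ti}$.

A *plan* specifies the open sites $\boldsymbol w_n$ and the flows $\boldsymbol y_n$ at every node, subject to

$$
\boldsymbol A\boldsymbol y_n=\boldsymbol d_n,\qquad \boldsymbol y_n\ge\boldsymbol 0,\qquad \boldsymbol B_{t_n}\boldsymbol y_n\le\boldsymbol w_n,\qquad \boldsymbol w_n\in\{0,1\}^M,\qquad \boldsymbol w_{a(n)}\le\boldsymbol w_n. \tag{1}
$$

The last condition is omitted at the root. The *node costs* of the plan are $g_n=\boldsymbol f_{t_n}^{\mathsf T}\boldsymbol w_n+\boldsymbol c_{t_n}^{\mathsf T}\boldsymbol y_n$.

Each stage after the root has a risk weight $\lambda_t\in[0,1]$ and a confidence level $\alpha_t\in(0,1)$. With real thresholds $\eta_n$ for $n\notin\mathcal L$ and excesses $u_n$ for $n\ne r$, the objective is

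$$
J(\boldsymbol g,\boldsymbol\eta,\boldsymbol u)=g_r+\sum_{n\ne r}p_n\Big((1-\lambda_{t_n})g_n+\frac{\lambda_{t_n}}{1-\alpha_{t_n}}u_n\Big)+\sum_{n\notin\mathcal L}p_n\lambda_{t_n+1}\eta_n. \tag{2}
$$

The *multistage model* minimizes $J$ over all plans and all $(\boldsymbol\eta,\boldsymbol u)$ satisfying

$$
u_n\ge0,\qquad \eta_{a(n)}\ge g_n-u_n\qquad(n\ne r). \tag{3}
$$

This is the linear form of an expected conditional risk measure that mixes the mean with Conditional Value-at-Risk (CVaR). The *two-stage model* further requires that $\boldsymbol w$ be constant on each stage and that

$$
\eta_n=\eta_m\qquad(n,m\notin\mathcal L,\ t_n=t_m). \tag{4}
$$

We assume the models are feasible, denote their optimal values by $z^{MS}$ and $z^{TS}$, and put $\mathrm{VMS_R}=z^{TS}-z^{MS}$. These are Models (13) and (14) of Yu and Shen (2021), whose opening variables $\boldsymbol x$ correspond to ours through $\boldsymbol w_n=\sum_{m\in\mathcal P(n)}\boldsymbol x_m$.

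### 2.2. A Monotonicity Lemma

The lemma does not use (1). It holds for any collection of plans with associated node costs.

**Lemma 1.** *Let $(\boldsymbol g^*,\boldsymbol\eta^*,\boldsymbol u^*)$ satisfy (3) and (4). Let $\boldsymbol g^{TS}$ be any vector with $\boldsymbol g^{TS}\le\boldsymbol g^*$, and let $\boldsymbol g^{MS}$ be the node costs of any plan. For $n\notin\mathcal L$, put*

$$
\eta^{TS}_n=\max_{m\in\mathcal T_{t_n+1}}\{g^{TS}_m-u^*_m\},\qquad \eta^{MS}_n=\max_{m\in\mathcal C(n)}\{g^{MS}_m-u^*_m\}. \tag{5}
$$

*Then*

$$
J(\boldsymbol g^*,\boldsymbol\eta^*,\boldsymbol u^*)-z^{MS}\ \ge\ J(\boldsymbol g^{TS}-\boldsymbol g^{MS},\ \boldsymbol\eta^{TS}-\boldsymbol\eta^{MS},\ \boldsymbol 0).
$$

### 2.3. The Lower Bound on $\mathrm{VMS_R}$

We apply the lemma to the plan that keeps the two-stage flows and opens each site when it first ships.

**Theorem 1** (Yu and Shen 2021, Theorem 2). *Given any optimal two-stage solution $(\boldsymbol w^*,\boldsymbol y^*,\boldsymbol\eta^*,\boldsymbol u^*)$, let*

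$$
\boldsymbol w^{TS}_n=\max_{m\in\mathcal P(n)}\Big\lceil\max_{l\in\mathcal T_{t_m}}\boldsymbol B_{t_l}\boldsymbol y^*_l\Big\rceil,\qquad \boldsymbol w^{MS}_n=\max_{m\in\mathcal P(n)}\big\lceil\boldsymbol B_{t_m}\boldsymbol y^*_m\big\rceil. \tag{6}
$$

*For $\bullet\in\{TS,MS\}$, put $g^\bullet_n=\boldsymbol f_{t_n}^{\mathsf T}\boldsymbol w^\bullet_n+\boldsymbol c_{t_n}^{\mathsf T}\boldsymbol y^*_n$ and define $\boldsymbol\eta^\bullet$ by (5). Then*

$$
\mathrm{VMS_R}\ \ge\ \sum_{n\ne r}p_n(1-\lambda_{t_n})\boldsymbol f_{t_n}^{\mathsf T}(\boldsymbol w^{TS}_n-\boldsymbol w^{MS}_n)+\sum_{n\notin\mathcal L}p_n\lambda_{t_n+1}(\eta^{TS}_n-\eta^{MS}_n). \tag{7}
$$

Every term of (7) is nonnegative, since $\boldsymbol w^{MS}\le\boldsymbol w^{TS}$ and $\mathcal C(n)\subseteq\mathcal T_{t_n+1}$. Example 1 shows that the bound is attained.

**Corollary 1** (Yu and Shen 2021, Corollary 1). *Use instead an optimal solution of the linear programming relaxation of the two-stage model, and omit the ceiling from $\boldsymbol w^{TS}$. Then (7) holds after $\boldsymbol f_1^{\mathsf T}(\boldsymbol w^{TS}_r-\boldsymbol w^{MS}_r)$ is added to its right-hand side.*

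**Remark 1.** The capacity planning model of Yu and Shen (2024) allows $\boldsymbol w_n\in\mathbb Z_+^M$ and omits (4). Their Theorem 1 is (7) with both maxima in (5) taken over $\mathcal C(n)$. Our proof covers this statement, because it uses (4) only for nodes $m\notin\mathcal C(n)$ and works equally for general integers.

## 3. Value of Adapting Priority Lists

We now let the opening budget be random as well. The plans and their node costs change, but Lemma 1 applies as stated.

### 3.1. Problem Formulations

The root now lies in stage $0$, with $\boldsymbol w_r=\boldsymbol 0$ and no shipping cost. Each node $n\ne r$ has a budget $F_n$. Each node $n\notin\mathcal L$ carries a binary list $\boldsymbol s_n=(s_{n,ii'})_{i\ne i'}$, where $s_{n,ii'}=1$ means that site $i$ ranks at least as high as site $i'$ for the next stage.

A plan $(\boldsymbol w,\boldsymbol y,\boldsymbol s)$ satisfies (1) and $\boldsymbol 1^{\mathsf T}(\boldsymbol w_n-\boldsymbol w_{a(n)})\le F_n$ for $n\ne r$. For all $i\ne i'$, it also satisfies

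$$
s_{n,ii'}+s_{n,i'i}+w_{n,i}+w_{n,i'}\ge1\qquad(n\notin\mathcal L), \tag{8}
$$

$$
w_{n,i}\ge w_{n,i'}+s_{a(n),ii'}-1\qquad(n\ne r). \tag{9}
$$

Thus any two unopened sites must be compared, and openings must respect the comparisons. The node costs are $g_n=\boldsymbol c_{t_n}^{\mathsf T}\boldsymbol y_n+|\boldsymbol s_n|$. Here $|\boldsymbol s_n|=\sum_{i\ne i'}s_{n,ii'}$, with $|\boldsymbol s_n|=0$ at leaves.

The multistage model again minimizes (2) subject to (3). The two-stage model adds (4) and the condition $\boldsymbol s_n=\boldsymbol s_r$ for $n\notin\mathcal L$. Its openings may vary within a stage. These are the models in Section 3.1.2 of Yu and Shen (2021). For them we write $\mathrm{VMS_P}=z^{TS}-z^{MS}$.

### 3.2. The Lower Bound on $\mathrm{VMS_P}$

We apply the lemma to the plan that keeps the two-stage openings and flows and restricts the list to unopened sites.

**Theorem 2** (Yu and Shen 2021, Theorem 6). *Given any optimal two-stage solution $(\boldsymbol w^*,\boldsymbol y^*,\boldsymbol s^*,\boldsymbol\eta^*,\boldsymbol u^*)$, let $k_n$ be the number of sites with $w^*_{n,i}=0$. Put*

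$$
\sigma^{TS}_n=\binom M2,\qquad\sigma^{MS}_n=\binom{k_n}2\qquad(n\notin\mathcal L),
$$

*and let both be zero at leaves. For $\bullet\in\{TS,MS\}$, put $g^\bullet_n=\boldsymbol c_{t_n}^{\mathsf T}\boldsymbol y^*_n+\sigma^\bullet_n$ and define $\boldsymbol\eta^\bullet$ by (5). Then*

$$
\mathrm{VMS_P}\ \ge\ \sum_{n\notin\mathcal L\cup\{r\}}p_n(1-\lambda_{t_n})(\sigma^{TS}_n-\sigma^{MS}_n)+\sum_{n\notin\mathcal L}p_n\lambda_{t_n+1}(\eta^{TS}_n-\eta^{MS}_n). \tag{10}
$$

*Moreover, the right-hand side of (10) is at least*

$$
\sum_{n\notin\mathcal L}p_n\lambda_{t_n+1}\Big(\max_{m\in\mathcal T_{t_n+1}}\{\boldsymbol c_{t_m}^{\mathsf T}\boldsymbol y^*_m-u^*_m\}-\max_{m\in\mathcal C(n)}\{\boldsymbol c_{t_m}^{\mathsf T}\boldsymbol y^*_m-u^*_m\}\Big). \tag{11}
$$

Example 2 shows that (10) is attained.

**Remark 2.** The original statement has $|\boldsymbol s^{TS}_n|$ and $|\boldsymbol s^{MS}_n|$ in place of $\sigma^{TS}_n$ and $\sigma^{MS}_n$, for two lists defined by cases. By their definitions, $\boldsymbol s^{TS}_n$ has exactly one nonzero entry per unordered pair of sites, and $\boldsymbol s^{MS}_n$ has exactly one per unordered pair of unopened sites and no others. Hence (10) is the original bound, term for term.

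**Remark 3.** Both theorems remain useful if the solver stops early. Starting from a feasible two-stage solution of value at most $z^{TS}+\varepsilon$, the same proofs give (7) and (10) with $\varepsilon$ subtracted. Theorem 2 also holds when cycle-elimination constraints, such as $s_{n,ii'}+s_{n,i'i''}+s_{n,i''i}\le2$, are added to both models, because deleting entries cannot violate them.

## 4. Conclusion

We derived the lower bounds of Yu and Shen, with and without prioritization, by deleting unnecessary items from a two-stage solution and using monotonicity of the objective. Their substructure problems remain useful for their approximation algorithms, which we have not revisited, but the bounds do not depend on solving them.

Lemma 1 accepts any multistage plan. A possible next step is to look for cheaply computed plans that also reroute flows and so recover more of the gap.

## Appendix A. Related Literature and Our Contribution

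### A.1. Models and Risk Measures

The linear representation of CVaR is due to Rockafellar and Uryasev (2000, 2002). Homem-de-Mello and Pagnoncelli (2016) introduced expected conditional risk measures and their reformulation with additional variables. Koç and Morton (2015) formulated prioritization as a stochastic integer program. The multiperiod models used here are those of Yu and Shen (2021).

### A.2. Bounds on the Value of Adaptivity

Huang and Ahmed (2009) bounded VMS for risk-neutral capacity planning through a lot-sizing substructure. Fixing the allocations and comparing pathwise with global maxima of the required capacity are ideas from that work. Basciftci et al. (2019) give related bounds for partially adaptive models. Bounding a minimum by evaluating a feasible policy is standard; see Maggioni and Pflug (2016) for general bounding methods in multistage programming.

The closest work is Yu and Shen (2021), together with Yu and Shen (2024), which derives its capacity planning bound from closed-form substructure solutions in the same way. We know of no other proof of these bounds. The theorems and the quantities (5) and (6) are theirs. The feasibility of $\boldsymbol w^{MS}$ and the lower estimates for openings and thresholds also occur within the proof of their 2021 Proposition 1.

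Their proof is already elementary, and our contribution is to shorten it in three ways:

1. We eliminate the optimality arguments on the multistage side and the feasibility arguments on the two-stage side, and with them the auxiliary programs.
2. We work with node costs, so that one lemma serves every model.
3. We restrict the existing priority list instead of reconstructing lists from the opening decisions, which removes the case analysis.

## Appendix B. Details of the Proofs

**Proof of Lemma 1.** For $n\notin\mathcal L$ and $m\in\mathcal T_{t_n+1}$, conditions (4) and (3) give

$$
\eta^*_n=\eta^*_{a(m)}\ge g^*_m-u^*_m\ge g^{TS}_m-u^*_m.
$$

Hence $\boldsymbol\eta^*\ge\boldsymbol\eta^{TS}$. Since $J$ has nonnegative coefficients,

$$
J(\boldsymbol g^*,\boldsymbol\eta^*,\boldsymbol u^*)\ge J(\boldsymbol g^{TS},\boldsymbol\eta^{TS},\boldsymbol u^*).
$$

By (5), the triple $(\boldsymbol g^{MS},\boldsymbol\eta^{MS},\boldsymbol u^*)$ satisfies (3), so $z^{MS}\le J(\boldsymbol g^{MS},\boldsymbol\eta^{MS},\boldsymbol u^*)$. Subtract and use the linearity of $J$. $\square$

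Below, $\boldsymbol g^*$ denotes the node costs of the given solution. In both theorems, $J(\boldsymbol g^*,\boldsymbol\eta^*,\boldsymbol u^*)=z^{TS}$.

**Proof of Theorem 1.** If $m\in\mathcal P(n)$ and $l\in\mathcal T_{t_m}$, then

$$
\boldsymbol B_{t_l}\boldsymbol y^*_l\le\boldsymbol w^*_l=\boldsymbol w^*_m\le\boldsymbol w^*_n. \tag{12}
$$

As $\boldsymbol w^*_n$ is integral, $\boldsymbol w^{TS}_n\le\boldsymbol w^*_n$. Rents are nonnegative, so $\boldsymbol g^{TS}\le\boldsymbol g^*$.

The vectors $\boldsymbol w^{MS}_n$ are binary because $\boldsymbol 0\le\boldsymbol B_{t_m}\boldsymbol y^*_m\le\boldsymbol 1$. By (6), they are nondecreasing along paths and dominate $\boldsymbol B_{t_n}\boldsymbol y^*_n$. Thus $(\boldsymbol w^{MS},\boldsymbol y^*)$ is a plan with node costs $\boldsymbol g^{MS}$. Lemma 1 gives (7), the root term vanishing because $\boldsymbol w^{TS}_r=\boldsymbol w^{MS}_r$. $\square$

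**Proof of Corollary 1.** Without the ceiling, (12) gives $\boldsymbol w^{TS}\le\boldsymbol w^*$ with no need for integrality. The pair $(\boldsymbol w^{MS},\boldsymbol y^*)$ is a plan as before. Apply Lemma 1, keep the root term, and use $J(\boldsymbol g^*,\boldsymbol\eta^*,\boldsymbol u^*)\le z^{TS}$. $\square$

**Proof of Theorem 2.** By (8) at the root, each unordered pair of sites has an entry equal to one in $\boldsymbol s^*_r$. Mark one such entry per pair. Since $\boldsymbol s^*_n=\boldsymbol s^*_r$, we have $|\boldsymbol s^*_n|\ge\binom M2$ for $n\notin\mathcal L$, and so $\boldsymbol g^{TS}\le\boldsymbol g^*$.

For $n\notin\mathcal L$, let $\boldsymbol s_n$ equal one on the marked entries whose two sites are unopened at $n$, and zero elsewhere. Then $(\boldsymbol w^*,\boldsymbol y^*,\boldsymbol s)$ satisfies (8) by construction and (9) because $\boldsymbol s\le\boldsymbol s^*$. The remaining conditions on a plan do not involve $\boldsymbol s$. This is therefore a plan with node costs $\boldsymbol g^{MS}$. Lemma 1 gives (10), the root term vanishing because $k_r=M$.

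Finally, $\boldsymbol\sigma^{MS}\le\boldsymbol\sigma^{TS}$. Replacing $\boldsymbol\sigma^{MS}$ by $\boldsymbol\sigma^{TS}$ throughout (10), including inside $\boldsymbol\eta^{MS}$, therefore cannot increase its right-hand side. The first sum becomes zero. In the second, $\boldsymbol\sigma^{TS}$ is constant on each stage and cancels between the two maxima, leaving (11). $\square$

## Appendix C. Examples Attaining the Bounds

Splitting each $p_n$ among the children of $n$ in the last sum of (2) gives

$$
J=g_r+\sum_{n\ne r}p_n\Big[(1-\lambda_{t_n})g_n+\lambda_{t_n}\Big(\eta_{a(n)}+\frac{u_n}{1-\alpha_{t_n}}\Big)\Big]. \tag{13}
$$

Under (3), each bracket is at least $g_n$. Both examples have one customer, unit capacities and zero shipping costs.

**Example 1.** Take one site with unit rent, $T=3$, $\alpha_t=1/2$, and $\lambda_t=\lambda\in[0,1]$. Two equally likely scenarios have demands $(0,1,1)$ and $(0,0,0)$.

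A two-stage plan pays rent at every node of stages 2 and 3, so $z^{TS}\ge2$ by (13). Opening in stage 2 with $\boldsymbol\eta^*=\boldsymbol 1$ and $\boldsymbol u^*=\boldsymbol 0$ attains this value.

For this solution, $w^{TS}_n-w^{MS}_n$ equals one at the two nonroot nodes with zero demand and is zero elsewhere. Likewise, $\eta^{TS}_n-\eta^{MS}_n$ equals one at the stage-2 node with zero demand and is zero elsewhere. The bound (7) is therefore $(1-\lambda)+\lambda/2=1-\lambda/2$.

Now take any multistage solution, and let $b$ be the stage-2 node with demand one, so that $g_b\ge1$. The stage-2 terms of (13) sum to at least

$$
\frac{1-\lambda}2+\lambda(\eta_r+u_b)\ \ge\ \frac{1+\lambda}2.
$$

The stage-3 terms sum to at least $1/2$. Thus $z^{MS}\ge1+\lambda/2$ and $\mathrm{VMS_R}\le1-\lambda/2$. Equality holds in (7), with a positive gap, for every $\lambda$.

**Example 2.** Take the prioritization model with two sites and a single path through stages $0,1,2$. Demands and budgets equal one, and the risk parameters are arbitrary.

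A two-stage plan pays for a comparison in both stages 0 and 1, so $z^{TS}\ge2$ by (13). To attain this value, rank site 1 above site 2, open only site 1 in stage 1, set $\boldsymbol u^*=\boldsymbol 0$, and let each threshold equal the cost at the next node.

Along the path, $\boldsymbol\sigma^{TS}=(1,1,0)$ and $\boldsymbol\sigma^{MS}=(1,0,0)$. The bound (10) is therefore $(1-\lambda_1)+\lambda_1=1$. Every multistage plan pays for a comparison at the root, so $z^{MS}\ge1$ and $\mathrm{VMS_P}\le1$. Equality holds in (10).

## References

Basciftci B, Ahmed S, Gebraeel N (2019) Adaptive two-stage stochastic programming with an application to capacity expansion planning. arXiv:1906.03513.

Homem-de-Mello T, Pagnoncelli BK (2016) Risk aversion in multistage stochastic programming: A modeling and algorithmic perspective. *European Journal of Operational Research* 249(1):188–199.

Huang K, Ahmed S (2009) The value of multistage stochastic programming in capacity planning under uncertainty. *Operations Research* 57(4):893–904.

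Koç A, Morton DP (2015) Prioritization via stochastic optimization. *Management Science* 61(3):586–603.

Maggioni F, Pflug GC (2016) Bounds and approximations for multistage stochastic programs. *SIAM Journal on Optimization* 26(1):831–855.

Rockafellar RT, Uryasev S (2000) Optimization of conditional value-at-risk. *Journal of Risk* 2(3):21–41.

Rockafellar RT, Uryasev S (2002) Conditional value-at-risk for general loss distributions. *Journal of Banking & Finance* 26(7):1443–1471.

Yu X, Shen S (2021) On the value of multistage risk-averse stochastic facility location with or without prioritization. arXiv:2105.11005.

Yu X, Shen S (2024) On the value of risk-averse multistage stochastic programming in capacity planning. *INFORMS Journal on Computing*, doi:10.1287/ijoc.2023.0396; arXiv:2411.01370.
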